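Claude

*Autonomous unpublished manuscript*

*Statistics*

# Trend estimation for multidimensional gradient diffusions: a short proof of the rates

**Abstract.** Consider a stationary diffusion in $\mathbb R^d$, $d\ge2$, with unit diffusion matrix and a smooth Lipschitz gradient drift satisfying Veretennikov's recurrence condition. We give a short proof of Bianchi's two rates for the kernel estimator of the drift. One is pointwise in mean square. The other is almost sure and uniform on compact sets, for smooth compactly supported kernels. The stochastic errors are written as time averages of divergences of explicit vector fields, and time reversal turns each of them into two martingales. No mixing rate, transition density bound or functional inequality is used. We also correct the bandwidth in an auxiliary statement of the original Note.

**Résumé. Estimation de la dérive d'une diffusion gradient multidimensionnelle : une preuve courte des vitesses.** Pour une diffusion stationnaire en dimension $d\ge2$, de matrice de diffusion unité et de dérive gradient, régulière, lipschitzienne et rappelante, nous redémontrons les vitesses de Bianchi pour l'estimateur à noyau de la dérive.

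## Version française abrégée

Sous les hypothèses (A1)–(A4), le processus (1) est réversible. La moyenne temporelle d'une divergence est donc somme de deux martingales (Lemme 2). Une formule intégrale écrit toute fonction centrée de norme finie comme une divergence (Lemme 3), et une récurrence fournit tous les moments (Lemme 4). Les vitesses en moyenne quadratique en découlent, ainsi que les vitesses presque sûres pour un noyau régulier à support compact.

## 1. Trend coefficient estimation

Let $d\ge2$ and let $X$ be the stationary solution of
$$dX_t=S(X_t)\,dt+dW_t, \tag{1}$$
where $W$ is a standard Wiener process in $\mathbb R^d$. The assumptions are those of Bianchi [3], and they hold throughout:

- (A1) $S$ is Lipschitz;
- (A2) $(S(x),x/|x|)\le-r|x|^{-p}$ for $|x|\ge M_0$, where $r>0$ and $0\le p<1$;
- (A3) $\partial_kS_j=\partial_jS_k$ for all $j,k$;
- (A4) $S$ is $C^2$, and its first and second derivatives grow at most linearly.

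The kernel $K$ is always a bounded probability density with (K1) mean zero and (K2) finite second moment. Where stated, we also assume that (K3) $K$ is $C^1$, or that (K5) its second derivatives are continuous and bounded. Condition (K4) of [3], the integrability of $\nabla K$, will not be needed.

Put $K_h=h^{-d}K(\cdot/h)$. The invariant density $f$, its gradient $f'$ and the trend $S$ are estimated by
$$f_T(x)=\frac1T\int_0^TK_{h_T}(x-X_t)\,dt,\qquad f_T'(x)=\frac1T\int_0^T(\nabla K_{b_T})(x-X_t)\,dt,\qquad S_T=\frac{f_T'}{2f_T+\varepsilon_T}.$$
Both bandwidths are called $h_T$ in [3].

The main results of [3] are the two rates for $S_T$, Propositions 2.3 and 3.3. We prove them in full and keep their numbering. We also prove the four auxiliary propositions, with one change: Proposition 3.2 needs a different bandwidth, since it fails with the printed one.

The arguments of [3] rest on transition density estimates [12], subexponential mixing [14], exponential inequalities for mixing processes, and the density estimation theorems of [4,5]. Related results combine a transition density bound with a spectral gap [7], or with a mixing or convergence rate [8]. The Bernstein inequalities of [16] require, for reversible processes, a spectral gap, which (A2) does not provide. Under (A2), the authors of [1] solve the Poisson equation by means of ergodic rates and elliptic estimates.

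Here the Poisson equation is replaced by a first-order equation that has an explicit solution. Two ingredients are classical. Lemma 2 is the forward–backward decomposition of Lyons and Zheng [11,10], applied to additive functionals by Wu [15]; see [2] for recent gap-free bounds on Stratonovich functionals. The vector field in Lemma 3 is Bogovskii's [6]. Our contribution is to combine them through a weighted estimate that can be iterated.

Besides Itô's formula, we use Girsanov's formula for drifts of linear growth [9] and two inequalities for a continuous local martingale $M$ with $M_0=0$ [13]. With $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, $q\ge1$, these are the Burkholder–Davis–Gundy and exponential inequalities
$$\|M_T\|_{2q}\le C_q\|\langle M\rangle_T\|_q^{1/2},\qquad \mathbb P\big(|M_T|>\lambda,\ \langle M\rangle_T\le s\big)\le2e^{-\lambda^2/(2s)}. \tag{2}$$
Constants may depend on $d$, $S$, $K$ and the exponents involved. They never depend on $T$ or on the scale $h$.

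### The invariant density

By (A3), $S=\nabla V$, and by (A2), $V(y)\le C-c_0|y|^{1-p}$ with $c_0>0$. Let $f$ be the probability density proportional to $e^{2V}$, so that $f'=2Sf$.

Start (1) with density $f$. By the formulas of Girsanov and Itô, the law of the path on $[0,T]$ has density
$$\sqrt{f(\omega_0)f(\omega_T)}\,\exp\Big(-\frac12\int_0^T(|S|^2+\operatorname{div}S)(\omega_t)\,dt\Big)$$
with respect to Wiener measure with Lebesgue initial law. This density and this measure are both invariant under time reversal. Hence $f$ is invariant and $\bar X=(X_{T-t})_{t\le T}$ has the law of $X$. The invariant law is unique because the transition probabilities are equivalent to Lebesgue measure.

By (A4), the derivatives of $f$ up to order three are bounded. Taylor's formula, (K1) and (K2) then bound the bias:
$$\sup_x|K_h*f-f|+\sup_x|K_h*f'-f'|\le Ch^2. \tag{3}$$

Write $f=(\max f)\,e^{1-U}$, so that $U\ge1$. Put $v=\sqrt U$ and $w=e^v$. The weight $w$ dominates every polynomial, and $fw^a$ is bounded for every $a$.

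**Lemma 1.** *For every $a\ge0$ there are $a'\ge a$ and $C$ such that $w(z)^af(z)\le Cw(y)^{a'}f(y)$ whenever $y$ lies on a segment from $z$ to a point of the closed unit ball.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $\nabla U=-2S$. The classical inequality
$$0\le U\big(y-\nabla U(y)/\Lambda\big)\le U(y)-|\nabla U(y)|^2/(2\Lambda)$$
shows that $v$ is Lipschitz. By (A2), $v$ increases along rays outside a ball, so $v(sz)\le v(z)+C$ for $0\le s\le1$. As $y$ is within distance $1$ of such a point $sz$, we get $v(y)\le v(z)+C_1$. With $k=a/2$,
$$av(z)-v(z)^2=k^2-(v(z)-k)^2\le k^2-(v(y)-C_1-k)_+^2\le k^2+(a+2C_1)v(y)-v(y)^2.$$
Take exponentials. ∎

### Time averages

Set $A_T\phi=T^{-1}\int_0^T\phi(X_t)\,dt$ and $\mu\phi=\int\phi f$. For a locally bounded Borel vector field $F$ and a locally bounded Borel function $\phi$, write $DF=\phi$ if
$$\int(F,\nabla u)f=-\int\phi uf\qquad\text{for all }u\in C^1_c(\mathbb R^d).$$
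If $F$ is $C^1$, then $DF=\operatorname{div}F+2(S,F)$.

**Lemma 2.** *Suppose that $DF$ exists, and let $M_T=\int_0^T(F(X_t),dW_t)$. Then $T\,A_TDF=-M_T-\bar M_T$, where $\bar M_T$ has the same law as $M_T$.*

*Proof.* Let $\bar M_T$ be the same functional of the reversed path $\bar X$. If $F$ is $C^1$, the Stratonovich integral satisfies
$$\int_0^TF(X_t)\circ dX_t=M_T+\tfrac12T\,A_TDF .$$
The left side is a limit of symmetric Riemann sums, so it changes sign under time reversal, while $A_TDF$ does not change. Add the identities for $X$ and $\bar X$.

In general, mollify $F$. Since $\operatorname{div}F=DF-2(S,F)$ in the sense of distributions, the mollifications satisfy $F_n\to F$ and $DF_n\to DF$ almost everywhere and locally boundedly. The path is bounded on $[0,T]$, and $X_t$ has a density. Therefore $A_TDF_n\to A_TDF$ and $A_T|F_n-F|^2\to0$ almost surely. Both stochastic integrals then converge in probability. ∎

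For a scale $0<h\le1/2$ and an exponent $a\ge1$, define
$$N_a(\phi)=\int|\phi|w^{-a}+h^d\sup|\phi|w^{-a},\qquad \kappa(h)=\begin{cases}\ln(1/h),&d=2,\\ h^{2-d},&d>2.\end{cases}$$
The norm $N_a$ decreases with $a$. We have $\mu|\phi|\le CN_a(\phi)$, $N_a(1)\le C$, and $1\le h^{2-d}\le C\kappa(h)$.

**Lemma 3.** *For every $a\ge1$ there are $a''\ge1$ and $C$ with the following property. If $N_a(\phi)<\infty$, there is a field $F$ such that*
$$DF=\phi-\mu\phi,\qquad N_{a''}(|F|^2)\le C\kappa(h)N_a(\phi)^2 .$$

*Proof.* We may assume $N_a(\phi)=1$. Let $\rho$ be the uniform density on the unit ball. For $y=z+t\theta$, with $t>0$ and $|\theta|=1$, put
$$J_z(y)=\theta\,t^{1-d}\int_t^\infty\rho(z+s\theta)s^{d-1}\,ds,\qquad F(y)=\frac1{f(y)}\int(\phi(z)-\mu\phi)f(z)J_z(y)\,dz .$$

We have $|J_z(y)|\le C(1+|z|)^d|y-z|^{1-d}\le Cw(z)|y-z|^{1-d}$. Moreover, $J_z(y)=0$ unless $y$ lies on a segment from $z$ to the unit ball. Lemma 1, applied with exponent $a+1$, gives
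$$|F(y)|\le Cw(y)^{a'}\int g(z)|y-z|^{1-d}\,dz,\qquad g=|\phi-\mu\phi|\,w^{-a}.$$
Here $\|g\|_{L^1}\le C$ and $\|g\|_{L^\infty}\le Ch^{-d}$, so $\|g\|_{L^2}^2\le Ch^{-d}$.

Split the last integral into $H_1+H_2+H_3$, according as $|y-z|$ lies in $(0,h]$, $(h,1]$ or $(1,\infty)$. Then $H_1,H_2\le Ch^{1-d}$ and $H_3\le C$. By Young's inequality,
$$\|H_1\|_{L^2}^2\le Ch^2\|g\|_{L^2}^2\le Ch^{2-d},\qquad \|H_2\|_{L^2}^2\le C\|g\|_{L^1}^2\int_h^1t^{1-d}\,dt\le C\kappa(h).$$
Since $w^{-1}$ is integrable,
$$N_{2a'+1}(|F|^2)\le C\big(h^{2-d}+\kappa(h)+1+h^dh^{2-2d}\big)\le C\kappa(h).$$

Finally, let $u\in C^1_c$. In polar coordinates centered at $z$,
$$\int(J_z,\nabla u)=\int_{|\theta|=1}\int_0^\infty\big(u(z+s\theta)-u(z)\big)\rho(z+s\theta)s^{d-1}\,ds\,d\theta=\int u\rho-u(z).$$
Integrate this against $(\phi-\mu\phi)f$, whose total mass is zero. The bound above justifies Fubini's theorem, and we obtain $DF=\phi-\mu\phi$. ∎

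The quadratic variation of $M$ is $T\,A_T|F|^2$. By Lemma 3, this is again a time average of the kind we are estimating, so the usual doubling argument for martingale moments applies.

**Lemma 4.** *Let $a,q\ge1$ and $T\ge\kappa(h)$. For all $\phi$, and all $F$ for which $DF$ exists,*
$$\|A_TDF\|_q\le C\sqrt{N_a(|F|^2)/T},\qquad \|A_T\phi-\mu\phi\|_q\le CN_a(\phi)\sqrt{\kappa(h)/T}. \tag{4}$$

*Proof.* Suppose that, for some $q$ and every $a$, the bound $\|A_T\phi\|_q\le CN_a(\phi)$ holds for all $\phi$. For $q=1$ this follows from stationarity. By Lemma 2 and (2),
$$\|A_TDF\|_{2q}\le CT^{-1/2}\big\|A_T|F|^2\big\|_q^{1/2}\le C\sqrt{N_a(|F|^2)/T}.$$
This is the first inequality with exponent $2q$, and Lemma 3 turns it into the second. Since $\kappa(h)\le T$, the supposition now holds for $2q$. Thus (4) holds for $q=2,4,8,\dots$, hence for all $q$. ∎

## 2. Mean-square asymptotic behavior

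The statements of [3] are the case $q=2$ of the next three propositions. Below, $c$ denotes any positive constant.

**Proposition 2.1.** *Let $h_T=c(\ln T/T)^{1/4}$ and $\Gamma_T=(T/\ln T)^{1/2}$ if $d=2$. Let $h_T=cT^{-1/(d+2)}$ and $\Gamma_T=T^{2/(d+2)}$ if $d>2$. Then, for every $q\ge1$,*
$$\sup_x\|f_T(x)-f(x)\|_q=O(1/\Gamma_T).$$

*Proof.* Let $h=h_T$ and $\phi=K_h(x-\cdot)$. Then $N_1(\phi)\le1+\sup K$. By Lemma 3, with $a$ and $C$ independent of $x$,
$$f_T(x)-K_h*f(x)=A_TDF,\qquad N_a(|F|^2)\le C\kappa(h). \tag{5}$$
By (3) and (4), the error is at most $C(h^2+\sqrt{\kappa(h)/T})=O(1/\Gamma_T)$. ∎

**Proposition 2.2.** *Assume (K3). Let $b_T=c(\ln T/T)^{1/6}$ and $\Phi_T=(T/\ln T)^{1/3}$ if $d=2$. Let $b_T=cT^{-1/(d+4)}$ and $\Phi_T=T^{2/(d+4)}$ if $d>2$. Then, for every $q\ge1$,*
$$\sup_x\|f'_T(x)-f'(x)\|_q=O(1/\Phi_T).$$

*Proof.* Work at the scale $b=b_T$. Let $\phi=K_b(x-\cdot)$, and let $e_i$ be the $i$th unit vector. Then
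$$f'_{i,T}(x)=-A_T\partial_i\phi=A_T(2S_i\phi)-A_TD(\phi e_i).$$
We have $\mu(2S_i\phi)=K_b*f'_i(x)$. Also $N_1(2S_i\phi)\le C$, because $|S|\le Cw$, and $N_1(\phi^2)\le Cb^{-d}$.

Let $G$ be the field that Lemma 3 associates with $2S_i\phi$, and put $F=G-\phi e_i$. Since $\kappa(b)\le b^{-d}$,
$$f'_{i,T}(x)-K_b*f_i'(x)=A_TDF,\qquad N_a(|F|^2)\le Cb^{-d}. \tag{6}$$
By (3) and (4), the error is at most $C(b^2+(Tb^d)^{-1/2})=O(1/\Phi_T)$. ∎

**Proposition 2.3.** *Assume (K3), and take $h_T$ and $b_T$ as above. Let $\varepsilon_T=T^{-1/2}$ if $d=2$, and $\varepsilon_T=(T\ln T)^{-2/(d+2)}$ if $d>2$. Then, for every $x\in\mathbb R^d$ and $q\ge1$,*
$$\limsup_{T\to\infty}\Phi_T^q\;\mathbb E|S_T(x)-S(x)|^q<\infty .$$
*The same holds if $f_T$ also uses the bandwidth $b_T$.*

*Proof.* Since $f'=2Sf$,
$$S_T-S=\frac{(f_T'-f')-2S(f_T-f)-\varepsilon_TS}{2f_T+\varepsilon_T}. \tag{7}$$
With either bandwidth, the proof of Proposition 2.1 gives $\|f_T(x)-f(x)\|_m=O(1/\Phi_T)$ for every $m$. Also $1/T\le\varepsilon_T\le1/\Phi_T$ for large $T$. So the numerator at $x$ is $O(1/\Phi_T)$ in $L^{2q}$.

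For the denominator, $f_T\ge0$ and Markov's inequality give
$$\Big\|\frac1{2f_T(x)+\varepsilon_T}\Big\|_{2q}\le\frac1{f(x)}+T\,\mathbb P\big(f_T(x)<f(x)/2\big)^{1/(2q)}\le\frac1{f(x)}+C_{m,x}\,T\,\Phi_T^{-m/(2q)} .$$
This is bounded when $m$ is large. Conclude by the Cauchy–Schwarz inequality. ∎

## 3. Almost sure behavior

In this section $K$ has compact support and satisfies (K3). The representations (5) and (6) hold for any bandwidths, and they yield the following uniform bounds.

**Lemma 5.** *Let $h_T$ and $b_T$ each have the form $cT^{-\alpha}(\ln T)^\beta$, with $0<\alpha<1/d$. Then, almost surely,*
$$\sup_{\mathbb R^d}|f_T-f|=O\Big(h_T^2+\sqrt{\kappa(h_T)\ln T/T}\Big),$$
*and, if (K5) holds,*
$$\sup_{\mathbb R^d}|f'_T-f'|=O\Big(b_T^2+\sqrt{\ln T/(Tb_T^d)}\Big).$$

*Proof.* Let $F$ be the field in (5) or (6), and let $\sigma^2$ be the bound on $N_a(|F|^2)$ given there. At either scale, $\kappa/T$ is at most a negative power of $T$ for large $T$.

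Apply the second inequality of (4) to $|F|^2$, with $q$ large. By Markov's inequality, $\mathbb P(A_T|F|^2>C\sigma^2)\le C_mT^{-m}$ for every $m$. Lemma 2 and the exponential inequality in (2) now give, uniformly in $x$,
$$\mathbb P\big(|A_TDF|>C_m\sigma\sqrt{\ln T/T}\big)\le C_mT^{-m}. \tag{8}$$

For $n$ large, the estimation error is Lipschitz in $(T,x)\in[n,n+1]\times\mathbb R^d$, with a deterministic constant at most $n^k$ for a fixed $k$. This uses the compact support of $K$, together with (K3) for $f_T$ and (K5) for $f'_T$. Cover $[n,n+1]\times\{|x|\le n\}$ by a grid of mesh $n^{-k-1}$, which has polynomially many points.

By (3), (8) with $m$ large, and the Borel–Cantelli lemma, the stated bounds hold on the grids for all large $n$. Passing to the points between them costs $O(1/n)$, which is negligible.

It remains to treat $|x|>n$. The variables $\sup_{j\le t\le j+1}|X_t|$ are identically distributed, and integrable by (1). Hence $\sup_{t\le n+1}|X_t|=o(n)$ almost surely. For large $n$ the estimators therefore vanish on $\{|x|>n\}$, and there $f+|f'|=O(1/n)$. ∎

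**Proposition 3.1.** *Let $\delta=(1-p)/(1+p)$ and $h_T=c\big((\ln T)^{1+1/\delta}/T\big)^{1/(d+2)}$. Then, almost surely,*
$$\sup_{\mathbb R^d}|f_T-f|=O\Big(\big((\ln T)^{1+1/\delta}/T\big)^{2/(d+2)}\Big).$$

*Proof.* Since $\delta\le1$, we have $(\ln T)^2/T\le Ch_T^{d+2}$. Hence
$$\kappa(h_T)\ln T/T\le Ch_T^{2-d}(\ln T)^2/T\le Ch_T^4,$$
and Lemma 5 applies. ∎

**Proposition 3.2.** *Assume (K5), and let $b_T=c(\ln T/T)^{1/(d+4)}$. Then, almost surely,*
$$\sup_{\mathbb R^d}|f'_T-f'|=O\big((\ln T/T)^{2/(d+4)}\big).$$

This is immediate from Lemma 5. It improves on the rate $1/\Psi_T$ stated in [3], where $\Psi_T=T^{1/3}/\ln T$ for $d=2$ and $\Psi_T=T^{2/(d+4)}/(\ln T)^{1/2}$ for $d>2$. In [3], however, the bandwidth is printed as $b_T=h_T$, with $h_T$ from Proposition 3.1. The remark below shows that this cannot be right. The result for the trend is unaffected, as it holds with both choices.

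**Proposition 3.3.** *Assume (K5). Take $h_T$ as in Proposition 3.1, and let $b_T$ be either $h_T$ or the bandwidth of Proposition 3.2. Let $\varepsilon_T=T^{-1/(d+2)}$. Then, for every compact set $Q\subset\mathbb R^d$,*
$$\limsup_{T\to\infty}T^{1/(d+2)}\sup_Q|S_T-S|<\infty\quad\text{a.s.}$$

*Proof.* If $b_T=h_T$, then
$$Tb_T^d\ge c_0T^{2/(d+2)}(\ln T)^{2d/(d+2)}\ge c_0T^{2/(d+2)}\ln T,$$
because $d\ge2$. So Lemma 5 gives $\sup|f_T'-f'|=O(T^{-1/(d+2)})$. For the other bandwidth, this follows from Proposition 3.2.

By Proposition 3.1, the numerator of (7) is then $O(T^{-1/(d+2)})$ uniformly on $Q$. Its denominator eventually exceeds $\min_Qf>0$. ∎

**Remark (not used above).** With $b=b_T=h_T$ as in Proposition 3.1, the rate $1/\Psi_T$ fails at every fixed $x$.

To see this, choose $i$ with $\partial_iK\not\equiv0$, and put $g=(\partial_iK_b)(x-\cdot)$. Then $s^2=\operatorname{Var}g(X_0)$ is of exact order $b^{-d-2}$, and $\mu|\nabla g|^2\le Cb^{-d-4}$. By reversibility and the spectral theorem,
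$$\operatorname{Cov}(g(X_0),g(X_t))=s^2\int e^{-\lambda t}\,\nu(d\lambda),$$
where $\nu$ is a probability measure on $[0,\infty)$ with mean $\mu|\nabla g|^2/(2s^2)\le Cb^{-2}$. By Jensen's inequality the covariance is at least $s^2e^{-Ct/b^2}$. Hence $\operatorname{Var}f'_{i,T}(x)\ge c_0/(Tb^d)$.

By (4) and (6), the centered fourth moment is $O((Tb^d)^{-2})$. The Paley–Zygmund inequality then shows that $f'_{i,T}(x)$ deviates from its mean by at least a constant times $(Tb^d)^{-1/2}$, with probability bounded away from zero. Up to logarithms, this deviation is $T^{-1/(d+2)}$. It exceeds both the bias and $1/\Psi_T$ by a power of $T$, so $\Psi_T|f'_T(x)-f'(x)|$ is not even bounded in probability.

## 4. Examples

The assumptions hold for $S(x)=Bx$ with $B$ symmetric and negative definite. They also hold for
$$S(x)=-\nabla(1+|x|^2)^{(1-p)/2},\qquad0<p<1 .$$
In the second case $f$ has no exponential moment, so the process has no spectral gap. The proof treats both cases alike, because (A2) enters only through the decay of $f$ and its monotonicity along rays.
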